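# Axiomatizing Default Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

A default concept assigns a class to every partial description of an object. It is *coherent* if it is the optimal classifier for some domain whose attributes go missing independently. Schuurmans and Greiner stated that one local axiom, consistent inheritance, characterizes these concepts. This paper asks how much of coherence local axioms can capture. We first show that the stated characterization fails from three attributes on, and that axioms varying fewer than all the attributes cannot repair it. We then measure the strongest sound axiom system that varies $k$ of the $n$ attributes at a time. For $k\ge 20\log^2 n$, the concepts it admits have VC dimension $2^k3^{n-k}$, up to a factor polynomial in $n$. Almost all of them are incoherent, even for $k=n-4\log n$. For $k\le\log n$, one of them agrees with every coherent concept on only about half of the descriptions. Finally, we determine asymptotically how many bits are needed to specify an inheritance consistent concept and a coherent one.

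## 1 Introduction

A diagnostic rule base must give advice whichever tests happen to have been performed. Its author will want to know whether the rules fit together: is there a population of patients for which all of them are right? One check is obvious. If the advice is "treat" for both outcomes of a test, it should be "treat" when that test is omitted.

Schuurmans and Greiner [SG94] call such a rule base a *default concept definition* (dcd), and call this check *consistent inheritance*. Their Theorem 1, whose proof is not included in their paper, says that no other check is needed when attributes are hidden independently. But take three tests, write $*$ for an omitted one, and consider the rules

$$10*,\ \ *10,\ \ 0{*}1\ \to\ \text{treat},\qquad\qquad 01*,\ \ *01,\ \ 1{*}0\ \to\ \text{wait}.$$

Each triple partitions the same set of patients, those whose three results are not all equal. So no population strictly favors all six rules. Nevertheless, they extend to an inheritance consistent dcd.

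One could forbid this pattern, then the bad patterns on four attributes, and so on. *How quickly does this process approach probabilistic coherence?* The question also matters for learning, since a sound axiom is a bias that a learner can adopt without knowing anything about the domain. Our main result is that, up to a polynomial factor overall, each further attribute that the axioms may vary divides the VC dimension by $3/2$. This continues until essentially all attributes are used.

Section 2 defines the hierarchy of local axioms and develops the tools. Section 3 shows that the hierarchy is strict from its second level on. Section 4 measures each level, shows that the low levels do not even approximate coherence, and gives sharp counts at the two ends.

We end this introduction with the closest earlier work. Consistent inheritance is a form of Savage's sure-thing principle. Shmaya and Yariv [SY16] use the same condition to characterize Bayesian guessing when signals arrive in a fixed order. As we recall, they also observe that it is insufficient for unordered signals, so we claim no priority for the bare existence of a counterexample. The failure of short axiom lists is classical in measurement theory [SS58, KPS59]. More recently, Boege, Selover and Zubkov [BSZ24] compared the sign patterns of principal minors with the patterns allowed by one local rule. We know of no earlier estimate for the classes studied here. Our count of coherent dcds is an analogue of Zuev's count of threshold functions [Zue89] and its extensions to polynomials of given degree on the Boolean cube [BV19, Ant26]. Here the polynomials have full degree and are evaluated on $\{0,\frac12,1\}^n$. Borrowed techniques are credited where they are used.

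## 2 Coherent Default Concepts

*Objects* are elements of $X_n=\{0,1\}^n$, and *descriptions* are elements of $X_n^*=\{0,1,*\}^n$. We write $x\in y$ if the object $x$ matches the description $y$. A dcd is a map $d:X_n^*\to\{+1,-1\}$. Logarithms are to base 2.

Under *independent blocking*, a labelled object is drawn from a domain distribution $\mathrm P$, and attribute $i$ is then independently replaced by $*$ with probability $p_i\in(0,1)$. Put

$$F(y)=\sum_{x\in y}\big(\mathrm P(x,+1)-\mathrm P(x,-1)\big).$$

The probability of the example $\langle y,+1\rangle$ minus that of $\langle y,-1\rangle$ is a positive multiple of $F(y)$. Hence $d$ is optimal iff $d(y)F(y)\ge0$ for all $y$, and is the unique optimum iff all these inequalities are strict.

Call a function on $X_n^*$ *additive* if $F(\cdots*\cdots)=F(\cdots0\cdots)+F(\cdots1\cdots)$ in every position. Up to positive scaling, the real additive functions are exactly the functions $F$ above. A *$k$-face* is a set of $3^k$ descriptions obtained by fixing $n-k$ positions to values in $\{0,1,*\}$. A *line* is a 1-face.

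**Definition 1 (Coherence)** *A dcd $d$ is* coherent *if some additive $F$ has $dF>0$ everywhere. It is* $k$-coherent *if for every $k$-face some additive $F$ has $dF>0$ on that face. The class of $k$-coherent dcds is $\mathcal D_{n,k}$.*

An optimal dcd that breaks all ties toward one fixed class is coherent too: add a small multiple of $2^{\#*(y)}$ to $F$, where $\#{*}(y)$ counts stars.

Additive functions restrict to faces and extend from them. So $d$ is $k$-coherent iff its restriction to each $k$-face is a coherent dcd on $k$ attributes, and

$$\mathcal D_{n,1}\supseteq\mathcal D_{n,2}\supseteq\dots\supseteq\mathcal D_{n,n}.$$

The last class consists of the coherent dcds. The first consists of the inheritance consistent ones, since the only restriction on the signs of $a$, $b$ and $a+b$ is that a sign shared by $a$ and $b$ passes to their sum. A product of additive functions on disjoint sets of attributes is additive, so such products also preserve $k$-coherence.

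### 2.1 Descriptions as vectors

Identify $*$ with 2, so that $X_n^*=\mathbb F_3^n$, and let $|z|$ denote Hamming weight. Take the unit vectors

$$u_0=(\tfrac12,\tfrac{\sqrt3}2),\qquad u_1=(\tfrac12,-\tfrac{\sqrt3}2),\qquad u_*=u_0+u_1,$$

and put $v_y=u_{y_1}\otimes\dots\otimes u_{y_n}\in\mathbb R^{2^n}$. The vectors $v_x$ with $x\in X_n$ form a basis, and $v_y=\sum_{x\in y}v_x$. The additive functions are therefore the maps $y\mapsto\langle g,v_y\rangle$. Tensoring the case $n=1$ gives

$$|\langle v_y,v_z\rangle|=2^{-|y-z|},\qquad\qquad 3^{-n}\sum_y v_yv_y^{\mathsf T}=2^{-n}I.\tag{1}$$

The first lemma shows that $k$-coherence subsumes two natural kinds of local axiom.

**Lemma 1** *Let $d$ be $k$-coherent. If a set $Y$ of descriptions lies in a $k$-face, or has at most $k+2$ members, then some coherent dcd agrees with $d$ on $Y$.*

*Proof.* It suffices to find an additive $F$ with $dF>0$ on $Y$, since a small perturbation removes any zeros elsewhere. In the first case $F$ exists by definition.

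Suppose there is none in the second case. By Gordan's theorem, $\sum_{y\in Y}\mu_yd(y)v_y=0$ for some nonzero $\mu\ge0$. If $\mu$ has minimal support, that support is a minimal linearly dependent set. Lovitz and Petrov [LP23] proved that in a minimal dependent set of $m$ product tensors, all but at most $m-2$ of the factors are constant up to scalars. The support therefore lies in a $k$-face, contradicting $k$-coherence. ∎

Thus a $k$-coherent dcd obeys every axiom that holds for all coherent dcds and whose instances each vary at most $k$ attributes or mention at most $k+2$ rules.

### 2.2 Breaking ties

Our constructions start from a domain with many ties and break the ties in a way that is only locally justified. Call $Z\subseteq X_n^*$ *closed* if no $v_y$ with $y\notin Z$ lies in the span of $\{v_z:z\in Z\}$. Equivalently, for each $y\notin Z$, some additive function vanishes on $Z$ but not at $y$.

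**Lemma 2** *Let $Z$ be closed and let $\sigma:Z\to\{\pm1\}$. Suppose that for every $k$-face $\Phi$ some additive $F_\Phi$ has $\sigma F_\Phi>0$ on $Z\cap\Phi$. Then $\sigma$ extends to a $k$-coherent dcd.*

*Proof.* A generic additive function $F$ vanishing on $Z$ vanishes nowhere else. Let $d=\sigma$ on $Z$ and $d=\operatorname{sign}F$ elsewhere. On $\Phi$, the function $F+\eta F_\Phi$ has sign $d$ for small $\eta>0$. ∎

**Lemma 3** *Every linear subspace $C$ of $\mathbb F_3^n$ is closed.*

*Proof.* Let $\omega=e^{2\pi i/3}$. For $a\in\{1,-1\}^n$, the complex function $\chi_a(y)=(-1)^{\#*(y)}\omega^{a\cdot y}$ is additive, because $1+\omega+\omega^2=0$.

Given $y\notin C$, choose $h\in C^\perp$ with $h\cdot y\ne0$. Every element of $\mathbb F_3$ is a difference of two nonzero elements, so $h=a-b$ with $a,b\in\{1,-1\}^n$. Then $\chi_a-\chi_b$ vanishes on $C$ but not at $y$. The same holds for its real or its imaginary part. ∎

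## 3 Incompleteness of Local Axioms

### 3.1 Consistent inheritance

Write $\tilde d(y)=(-1)^{\#*(y)}d(y)$. Then $d$ is inheritance consistent iff $\tilde d$ is constant on no line.

One might hope to save the characterization in [SG94] by allowing arbitrary ties and excluding only the pure noise case $F\equiv0$, in which every dcd is optimal. Part (b) below rules this out.

**Theorem 1** *(a) $\mathcal D_{n,1}=\mathcal D_{n,2}$ for $n\ge2$.*

*(b) For $n\ge4$, some inheritance consistent dcd is optimal only for pure noise.*

*Proof.* (a) It suffices to treat $n=2$. View $(y_1,y_2)$ as an edge of $K_{3,3}$, directed left to right iff $\tilde d(y)=1$. Consistency says that no vertex is a source or a sink.

If this digraph were not strongly connected, it would have distinct initial and terminal strong components. Each would contain a cycle, and so at least four vertices, which is impossible. Hence every edge lies on a directed cycle. Summing these cycles gives a $3\times3$ matrix with signs $\tilde d$ and zero row and column sums. Multiplying its entries by $(-1)^{\#*(y)}$ gives an additive function with sign $d$.

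(b) Let $n=4$, and let $h(y)$ be the number of 1s in $y$ minus the number of 0s. Put $d(y)=-1$ if $h(y)\in\{-1,-2\}$, if $y={*}{*}{*}{*}$, or if $y$ is an object with exactly two 1s. Put $d(y)=+1$ otherwise.

Filling in a star of $y$ gives two descriptions, at levels $h(y)\pm1$. If $h(y)=0$, their labels differ. Otherwise one of them has the label of $y$. So $d$ is inheritance consistent.

Suppose $F$ is additive and $dF\ge0$. The description ${*}{*}{*}{*}$, labelled $-1$, is the disjoint union of

$$111*,\quad 000*,\quad 10{*}{*},\quad {*}10{*},\quad 0{*}1{*},$$

all labelled $+1$. So $F$ vanishes on these five descriptions. By the symmetry of $d$, it also vanishes on all their permutations.

On objects of weight 3 or 4 we have $F\ge0$, so the permutations of $111*$ force $F=0$ there. On objects of weight 1 or 2 we have $F\le0$, so the permutations of $10{*}{*}$ force $F=0$ there too. Finally $000*$ gives $F(0000)=0$.

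For $n>4$, let $d$ ignore the extra attributes, and apply this argument to each complete assignment of them. ∎

### 3.2 Longer axioms

The example in the introduction, a relative of Condorcet's cycle, has a version of every length.

**Theorem 2** *$\mathcal D_{n,k-1}\ne\mathcal D_{n,k}$ whenever $3\le k\le n$.*

*Proof.* By adding ignored attributes, we may assume $k=n$. Take indices modulo $n$. Let $a_i$ have a 1 in position $i$, a 0 in position $i+1$, and stars elsewhere. Let $b_i$ be the same with 0 and 1 exchanged. Let $Z$ consist of these $2n$ descriptions.

The vectors $v_y$ satisfy the same linear relations as the indicator functions of the descriptions. The indicators of $a_i$ and $b_i$ are $x_i-x_ix_{i+1}$ and $x_{i+1}-x_ix_{i+1}$. Comparing quadratic and then linear coefficients shows that the only relation on $Z$, up to scaling, is

$$\sum_i v_{a_i}=\sum_i v_{b_i}.\tag{2}$$

If the indicator of a description lies in their span, it vanishes at $0^n$ and $1^n$ and has degree at most 2. The description then has exactly one 1 and one 0, and its quadratic term shows that these are adjacent. So $Z$ is closed.

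No $(n-1)$-face contains all of $Z$, since $a_i$ and $b_i$ differ in position $i$. Each such face therefore meets $Z$ in a linearly independent set, on which any signs can be realized. By Lemma 2, the rules $a_i\to+1$, $b_i\to-1$ extend to an $(n-1)$-coherent dcd. By (2), it is not coherent. ∎

## 4 Measuring Local Axioms

Theorem 2 leaves open the possibility that local axioms miss only a few exceptional dcds. We now determine how much they miss.

We use two standard facts about $p\ge D$ affine hyperplanes in $\mathbb R^D$ [BV19, Lemma 2.2]. They cut out at most $(ep/D)^D$ regions. They also cut out at least as many regions as there are distinct nonempty intersections of subfamilies.

### 4.1 Scaling up

**Theorem 3** *For all $1\le k\le n$,*

$$\mathrm{VCdim}(\mathcal D_{n,k})\le 2^k3^{n-k}\qquad\text{and}\qquad\log|\mathcal D_{n,k}|\le(k+2)\,2^k3^{n-k}.$$

*There is an absolute constant $c>0$ such that, whenever $20\log^2n\le k\le n$,*

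$$\log|\mathcal D_{n,k}|\ \ge\ \mathrm{VCdim}(\mathcal D_{n,k})\ \ge\ \frac cn\Big(\frac kn\Big)^{20}\,2^k3^{n-k}.$$

For the lower bound we need a large closed set whose vectors are nearly orthogonal within every $k$-face. For a subspace $C$ and a set $K$ of positions, let $C_K$ consist of the vectors of $C$ supported in $K$.

**Lemma 4** *Let $n$ be large, let $20\log^2n\le k\le n$, and put $\theta=(3n/k)^{20}$. There is a subspace $C\subseteq\mathbb F_3^n$ with $|C|\ge2^k3^{n-k}/(15n\theta)$ such that, for every set $K$ of $k$ positions,*

$$\sum_{z\in C_K\setminus\{0\}}4^{-|z|}\le\frac1{4n}.$$

*Proof.* Let $s$ be the least integer with $3^s\ge5n\theta(3/2)^k$. Let $C$ be the kernel of a uniformly random $s\times n$ matrix over $\mathbb F_3$. Then $|C|\ge3^{n-s}$, which gives the stated size.

A fixed family of vectors of rank $r$ lies in $C$ with probability $3^{-sr}$. We count families by rank, as in the list decoding of random linear codes [ZP81]. Each of the following three events has probability $1-o(1)$.

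*(i) Every nonzero vector of $C$ has weight above $6\log n$.* The expected number of exceptions is at most $(2n+1)^{6\log n}(2/3)^k=o(1)$.

*(ii) Every $C_K$ has at most $n^{10}$ vectors of weight at most $k/20$.* By the entropy bound on binomial sums, at most $2^{0.34k}$ vectors supported in $K$ are this light. Moreover $2^{0.34k}3^{-s}\le2^{-k/5}$. Put $j=\lceil6\log n\rceil$. The probability that some $C_K$ contains $j$ independent light vectors is at most $n^k2^{-jk/5}=o(1)$. Otherwise each $C_K$ has at most $3^{j-1}\le n^{10}$ light vectors.

*(iii) For every $K$ and every $w>k/20$, the number $N_{K,w}$ of vectors of weight $w$ in $C_K$ is at most $\theta(\mu_w+3^w)$, where $\mu_w=\binom kw2^w3^{-s}$.* Expand $\mathrm E\,N_{K,w}^w$ as a sum over $w$-tuples of vectors. Each successive vector either lies in the span of its predecessors, which allows at most $3^w$ choices, or contributes a factor $3^{-s}$. Hence

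$$\mathrm E\,N_{K,w}^w\le(\mu_w+3^w)^w.$$

By Markov's inequality, a given pair $(K,w)$ fails with probability at most $\theta^{-w}\le(3n/k)^{-k}$. There are at most $k(en/k)^k$ pairs, and $k(e/3)^k=o(1)$.

Fix a $C$ with all three properties. Since $\sum_w\mu_w4^{-w}=3^{-s}(3/2)^k$, the sum in the lemma is at most

$$n^{10}\cdot n^{-12}+\theta\,3^{-s}(3/2)^k+4\theta(3/4)^{k/20}\ \le\ \frac1{n^2}+\frac1{5n}+\frac1{n^2}\ \le\ \frac1{4n}.\qquad∎$$

**Lemma 5** *For this $C$, all but a fraction $(6/e^2)^n$ of the labellings $\sigma:C\to\{\pm1\}$ extend to $k$-coherent dcds.*

*Proof.* Choose $\sigma$ uniformly. On each $k$-face $\Phi$ we use the Hebbian rule for associative memories (cf. [MPRV87]):

$$F_\Phi(y)=\sum_{z\in C\cap\Phi}\sigma(z)\langle v_z,v_y\rangle .$$

This function is additive. If $y\in C\cap\Phi$ and $K$ is the set of free positions of $\Phi$, then $C\cap\Phi=y+C_K$. So $\sigma(y)F_\Phi(y)-1$ is a weighted sum of independent uniform signs. By (1) and Lemma 4, the squared weights total at most $1/(4n)$.

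Hoeffding's inequality gives $\Pr[\sigma(y)F_\Phi(y)\le0]\le e^{-2n}$. There are at most $6^n$ pairs $(y,K)$. When none fails, Lemmas 2 and 3 supply the extension. ∎

*Proof of Theorem 3.* Partition $X_n^*$ into $3^{n-k}$ parallel $k$-faces. On each face, a $k$-coherent dcd is a sign pattern of $3^k$ linear forms in $2^k$ variables. At most $2^k$ descriptions of the face can be shattered. The number of patterns on it is at most

$$\big(e(3/2)^k\big)^{2^k}\le2^{(k+2)2^k}.\tag{3}$$

This proves the upper bounds.

For large $n$, Lemma 5 shows that $\mathcal D_{n,k}$ realizes more than half of the labellings of $C$. By Sauer's lemma [Sau72], a class of VC dimension $D$ realizes at most $\sum_{i\le D}\binom{|C|}i$ of them. Hence $D\ge|C|/2$. Bounded values of $n$ are absorbed into $c$. ∎

For $k<20\log^2n$, monotonicity in $k$ still gives a lower bound within a factor $n^{O(\log n)}$ of $2^k3^{n-k}$.

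**Corollary 1** *For large $n$ and $k\le n-4\log n$, at most a fraction $2^{-n2^n}$ of the $k$-coherent dcds are coherent.*

*Proof.* It suffices to take $k=\lfloor n-4\log n\rfloor$. Then $(3/2)^{n-k}\ge n^{2.3}$, so $\log|\mathcal D_{n,k}|=\Omega(n^{1.3}2^n)$. On the other hand, $\log|\mathcal D_{n,n}|\le(n+2)2^n$. ∎

The theorem also gives the value of local axioms as a learning bias. In the *arbitrary blocking* model of [SG94], any distribution on labelled descriptions may occur. To PACO-learn a class is to return, with probability $1-\delta$, a member whose accuracy is within $\epsilon$ of optimal, whenever the class contains an optimal dcd.

**Corollary 2** *Fix $\epsilon,\delta\le1/100$, and let $k\ge20\log^2n$. The number of incomplete examples needed to PACO-learn $\mathcal D_{n,k}$ under arbitrary blocking is $2^k3^{n-k}$, up to a factor polynomial in $n$.*

*Proof.* For a class of VC dimension $D$, minimizing training error succeeds with $O_{\epsilon,\delta}(D)$ examples [VC71]. At least $(D-1)/(32\epsilon)$ are needed, even when some member makes no errors [EHKV89]. ∎

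### 4.2 Approximate coherence

The dcds of Lemma 5 differ from a coherent dcd only on the sparse set $C$. One might therefore expect local axioms to guarantee closeness to coherence. For axioms of up to logarithmic length, this fails as badly as possible.

We measure agreement under the uniform distribution on descriptions. It arises from uniform objects under independent blocking at rate $1/3$. One of the two constant dcds always achieves agreement at least $1/2$.

**Theorem 4** *For large $n$, there is a $\lfloor\log n\rfloor$-coherent dcd that agrees with each coherent dcd on at most a fraction $\frac12+n^{-1/5}$ of the descriptions.*

*Proof.* Put $k=\lfloor\log n\rfloor$, and apply Lemma 4 with $2k$ attributes. This gives $C\subseteq\mathbb F_3^{2k}$ of size $\Omega(6^k/k)$, and hence of density $\rho\ge n^{-\log(3/2)-o(1)}$. Let

$$\eta=\big((2k+2)4^k/|C|\big)^{1/2}=O(n^{-1/4}).$$

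A random labelling of $C$ agrees with a fixed dcd on more than $(\frac12+\eta)|C|$ points with probability at most $e^{-2\eta^2|C|}$. By (3), there are at most $2^{\eta^2|C|}$ coherent dcds on $2k$ attributes. A union bound and Lemma 5 give $d_0\in\mathcal D_{2k,k}$ that agrees with each coherent dcd on at most a fraction $\frac12+\eta$ of $C$.

Split the $n$ attributes into $L=\lfloor n/2k\rfloor$ blocks of size $2k$, ignoring any remainder. Put

$$d(y)=\prod_{i=1}^Ld_0(y^{(i)}).$$

This dcd is $k$-coherent. Let $d'$ be coherent, and let $A(y)$ indicate that $d(y)=d'(y)$. Once all attributes outside block $i$ are fixed, $d$ becomes $\pm d_0$, while $d'$ and $-d'$ remain coherent. Thus $\mathrm E[A\mid y^{(i)}\in C]\le\frac12+\eta$.

Let $B(y)$ count the blocks of $y$ that lie in $C$. Summing over $i$ gives $\mathrm E[AB]\le(\frac12+\eta)L\rho$. Since $B$ is binomial with mean $L\rho$,

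$$\mathrm E A\ \le\ \frac{\mathrm E[AB]}{L\rho}+\mathrm E\Big|1-\frac B{L\rho}\Big|\ \le\ \frac12+\eta+(L\rho)^{-1/2}.$$

Finally, $L\rho\ge n^{0.41}$ for large $n$. ∎

### 4.3 Counting inheritance consistent concepts

At the two ends of the hierarchy we can find the leading constants. An unrestricted dcd takes $3^n$ bits to specify. Consistent inheritance saves only a factor of three.

**Theorem 5** $\ 3^{n-1}\le\mathrm{VCdim}(\mathcal D_{n,1})\le\log|\mathcal D_{n,1}|\le\big(1+O(n^{-1/3}\log n)\big)3^{n-1}$.

*Proof.* The subspace $\{y:\sum_iy_i=0\}$ meets each line exactly once. By Lemmas 2 and 3, it is shattered.

For the upper bound we encode $d$ using a small sample that forces many other values, in the tradition of Kleitman's count of monotone functions [Kle69]. Each line has a unique *odd point*, where $\tilde d$ differs from its common value at the other two points.

Put each description into a set $R$ independently with probability $\gamma=n^{-1/3}$. Call $y$ *forced* if it is the odd point of a line whose other two points are in $R$. The set $R$ and the values of $\tilde d$ on it determine the forced points and their values.

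Call a line *bad* if its odd point is not forced. If $y$ is the odd point of $m_y$ lines, the expected number of bad lines is

$$\sum_ym_y(1-\gamma^2)^{m_y}\le3^n/\gamma^2=n\gamma3^n.$$

We can therefore choose $R$ and one of the $n$ directions so that $|R|$ plus the number of bad lines in that direction is at most $2\gamma3^n$.

Record the direction, $R$, these bad lines, and the values of $\tilde d$ on $R$ and on these lines. This takes $O(\gamma\log(1/\gamma)3^n)$ bits. On each remaining line in that direction, the unforced points are not odd, so they share one value. At most $3^{n-1}$ further bits determine $d$. ∎

### 4.4 Counting coherent concepts

A coherent dcd takes about $0.585\,n$ bits per object.

**Theorem 6** $\ \log|\mathcal D_{n,n}|=2^n\big(n\log\tfrac32+O(\log n)\big)$.

The upper bound is (3). For the lower bound we follow Zuev [Zue89] in counting intersections of hyperplanes. A direct application would require control of the span of nearly $2^n$ random vectors $v_y$. We instead control many smaller spans, and combine them by generic translations.

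In the next three lemmas, descriptions have $m$ attributes. We put $D=2^m$, $N=3^m$ and $q=m^3$. The first lemma is a bound of Johnson type.

**Lemma 6** *If $\|g\|\le1$ and $0<\tau\le1$, then at most $J(\tau)=(2/\tau)(2m+1)^{\log(2/\tau)}$ descriptions satisfy $\langle g,v_y\rangle^2\ge\tau$.*

*Proof.* Among these descriptions, take a maximal family with pairwise distances at least $\log(2/\tau)$. Let its size be $M$. By (1), its Gram matrix has norm at most $1+M\tau/2$. So $M\tau\le1+M\tau/2$, that is, $M\le2/\tau$. The balls of radius $\log(2/\tau)$ about its members cover all the descriptions in question. ∎

Call $(E_1,\dots,E_q)$ a *system* if each $E_i$ is a subspace spanned by vectors $v_y$ and the sum of the $E_i$ is direct.

**Lemma 7** *The number $S_m$ of systems satisfies $\log S_m\ge D\big(m\log\frac32-O(\log m)\big)$.*

*Proof.* Let $m$ be large and put $r=\lfloor(1-2/m)D/q\rfloor$. We choose $qr$ descriptions one at a time, in $q$ batches of $r$. Batch $i$ will span $E_i$.

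At each step, let $P$ be the orthogonal projection onto the span of the current batch so far. Call $y$ *admissible* if $v_y$ is outside the span of all earlier choices and $\|Pv_y\|^2\le\frac12$. By (1), the mean squared length of the projection of $v_y$ onto a $j$-dimensional space is $j/D$. So the first condition excludes at most a fraction $1-2/m$ of the descriptions, and the second at most $2r/D\le1/m$. Choose uniformly among the admissible descriptions, of which there are at least $N/m$.

Fix a batch $i$ and a description $z$. Choosing $y$ increases $\|Pv_z\|^2$ by

$$\xi=\frac{\langle(I-P)v_z,v_y\rangle^2}{\|(I-P)v_y\|^2}\le2\langle(I-P)v_z,v_y\rangle^2 .$$

Conditionally on the past, (1) and Lemma 6 give

$$\mathrm E\,\xi\le2m/D,\qquad\qquad\Pr[\xi\ge\tau]\le mJ(\tau/2)/N.$$

Call an increment *small* if it is below $1/(4m)$. If $v_z\in E_i$, the $r$ increments sum to 1, so one of three events occurs.

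- *The small increments total at least $\frac12$.* Using $e^t\le1+2t$ on $[0,1]$, the exponential of $4m$ times their total has mean at most $(1+16m^2/D)^r\le e^{16/m}$. So this event has probability at most $e^{16/m-2m}\le1/N$.
- *At least three increments are not small.* This has probability at most $\big(rmJ(\tfrac1{8m})/N\big)^3\le(8/27)^m2^{O(\log^2m)}\le1/N$.
- *Some increment is at least $\frac14$.* This has probability at most $rmJ(\frac18)/N=16rm(2m+1)^4/N$.

Summing over $z$, the expected number of vectors $v_z$ in $E_i$ is at most $rm^6$. So with probability at least $\frac12$, the spaces $E_i$ contain at most $2Dm^6$ such vectors between them.

A system with this property arises from at most $(2Dm^6)^{qr}$ sequences of choices, each of probability at most $(m/N)^{qr}$. Hence

$$S_m\ge\tfrac12\big(N/(2Dm^7)\big)^{qr}.$$

Since $qr\ge(1-3/m)D$, the lemma follows. ∎

Call a list of vectors *generic* if all their coordinates together are linearly independent over $\mathbb K=\mathbb Q(\sqrt3)$.

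**Lemma 8** *If $t_1,\dots,t_q\in\mathbb R^D$ are generic, the hyperplanes $H_{i,y}=\{g:\langle g+t_i,v_y\rangle=0\}$ cut out at least $S_m$ regions.*

*Proof.* To a system associate the set $A=\{g:g+t_i\perp E_i\text{ for all }i\}$. It is an intersection of the given hyperplanes, and it is nonempty because the sum is direct. We claim that $A\subseteq H_{i,y}$ iff $v_y\in E_i$. It follows that distinct systems give distinct intersections.

One direction is clear. Conversely, suppose $A\subseteq H_{i,y}$. Then $\langle g,v_y\rangle$ is constant on $A$, so $v_y=\sum_jw_j$ with $w_j\in E_j\cap\mathbb K^D$. Evaluating on $A$ gives $\langle t_i,v_y\rangle=\sum_j\langle t_j,w_j\rangle$. Genericity forces $v_y=w_i$. ∎

*Proof of Theorem 6.* Put $\ell=\lceil10\log n\rceil$ and $m=n-\ell$. Any generic list of vectors $g_a\in\mathbb R^D$, indexed by $a\in\{0,1\}^\ell$, defines a nowhere zero additive function

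$$F(y',y)=\Big\langle\sum_{a\in y'}g_a,\ v_y\Big\rangle,\qquad y'\in X_\ell^*,\ y\in X_m^*.$$

Choose the $g_a$ in order of increasing weight. Genericity can be maintained inside any nonempty open set, since it excludes only countably many hyperplanes.

Suppose $2^{|a|}>q$. Pick $q$ distinct objects $b<a$ in the coordinatewise order. Each interval $[b,a]$ is a description, and

$$F([b,a],y)=\langle g_a+t_b,v_y\rangle,\qquad\text{where } t_b=\sum_{b\le b'<a}g_{b'}.$$

The $t_b$ are already fixed. They are generic, because they come from earlier vectors by a unitriangular integer transformation. By Lemma 8, the choice of $g_a$ can produce at least $S_m$ sign patterns on these descriptions. Later choices do not alter these signs.

By Markov's inequality, the fraction of $a$ with $2^{|a|}\le q$ is at most $q\,\mathrm E\,2^{-|a|}=q(3/4)^\ell\le1/n$. Therefore

$$\log|\mathcal D_{n,n}|\ge(1-1/n)\,2^\ell\log S_m,$$

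and Lemma 7 completes the proof. ∎

## 5 Conclusions

Several questions remain. Theorem 3 leaves a polynomial gap, and a quasi-polynomial one for very small $k$. In particular, we do not know whether $\mathrm{VCdim}(\mathcal D_{n,3})=o(3^n)$. We also do not know whether Corollary 1 extends to $k=n-1$.

The widest gap concerns approximation. Theorem 4 shows that axioms of length $\log n$ guarantee no appreciable agreement with a coherent classifier. It would be interesting to find the length at which such a guarantee first appears.

**Contributions:** We showed that consistent inheritance characterizes coherence only for $n\le2$, and that a complete system needs axioms varying all $n$ attributes. We then determined the strength of the best system varying $k\ge20\log^2n$ attributes: it leaves VC dimension $2^k3^{n-k}$, up to a polynomial factor. Almost all its models are incoherent until $k$ is within $O(\log n)$ of $n$, and for $k\le\log n$ some model is nearly uncorrelated with every coherent dcd. Finally, we showed that inheritance consistent and coherent dcds take asymptotically $3^{n-1}$ and $n2^n\log\frac32$ bits to specify.
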